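# The Approximation Threshold for Mitigating Filter Bubbles Under a Competitive Diffusion Model

Claude

*Autonomous unpublished manuscript*

A campaign for an opposing opinion can weaken a filter bubble, but it can also block the opinion it was meant to balance. Banerjee, Chen and Lakshmanan captured this in the problem FBRewMax, where a user's first opinion earns reward $\delta$, and a second opinion is accepted with probability $\kappa$ and earns a further $\Delta$. Their approximation theorem gives the worst-case ratio $(1-\frac1e)\frac{\delta}{\delta+\kappa\Delta}$.

In this paper, we show that for all fixed $0<\kappa<1$ and $\Delta>\delta>0$, the approximation threshold is $\min\{1-\frac1e,\frac{\delta}{\delta+\kappa\Delta}\}$. Every smaller ratio is achievable in randomized polynomial time, and every larger ratio is NP-hard. If the established opinion, spreading alone, always finishes within $D$ steps, the threshold becomes $\min\{1-\frac1e,\frac{\delta+\kappa^D\Delta}{\delta+\kappa\Delta}\}$, provided that $\kappa^{D-1}\le\frac12$ and users seeded with both opinions take the established one first. A single linear programming algorithm attains both thresholds without knowing $D$.

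CCS Concepts: • **Information systems** → **Social networks**.

Additional Key Words and Phrases: filter bubble, influence propagation, hardness of approximation

## 1 INTRODUCTION

Influence propagation has been proposed as a way of bringing users into contact with both sides of an issue [6, 10, 16]. Banerjee, Chen and Lakshmanan [4] pointed out that the two sides compete, since a user who holds one opinion may refuse to pass on the other. In their RIC-FB model, the seeds of an item $a$ are fixed. The problem FBRewMax asks for a set $S$ of at most $k$ seeds for an opposing item $b$ that maximizes the expected net reward $\rho(S)$. Competition makes this objective neither monotone nor submodular.

**Example 1.** Item $a$ reaches a large audience along a path of $D$ edges. A seed for $b$ that addresses the audience directly makes each member adopt both items with probability $\kappa$. Now suppose that other seeds bring $b$ to the first intermediate user on the path ahead of $a$. Then $a$ must be accepted as a second item at every step, and the probability drops to $\kappa^D$. □

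Let $\rho^*$ be the optimum and $\rho_0=\rho(\emptyset)$. The main approximation result of [4], Theorem 4, states that the algorithm SpreadGRD achieves, with high probability,

$$\rho(S)\ge\frac{\delta}{\delta+\kappa\Delta}\Big(1-\frac1e-\epsilon\Big)\rho^*+\Big(\frac1e+\epsilon\Big)\rho_0 .$$

Write $\alpha=1-1/e$ and $\lambda=\kappa\Delta/\delta$. Define the *gain* $g(S)=\rho(S)-\rho_0$, with optimum $g^*$. Their bound then reads

$$g(S)\ge\frac{\alpha-\epsilon}{1+\lambda}\,(g^*-\lambda\rho_0).\tag{1}$$

We replace it with

$$g(S)\ge(1-\epsilon)\Big[\gamma\min\{g^*,\lambda\rho_0\}+\alpha\,(g^*-\lambda\rho_0)^+\Big],\tag{2}$$

where $z^+=\max\{z,0\}$ and $\gamma\in[0,\alpha]$ depends on $\kappa$ and on the depth of the cascade of $a$. The divisor $1+\lambda$ disappears. When $\gamma>0$, there is also a positive guarantee in the range $0<g^*\le\lambda\rho_0$, where (1) promises no gain.

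Our contributions are as follows.

**(1)** For every fixed $\kappa>0$, a polynomial-time algorithm, WitnessLP, achieves (2) with high probability. It also achieves ratio $(1-\epsilon)/k$ regardless of the rewards (§ 5).

**(2)** For all fixed $0<\kappa<1$ and $\Delta>\delta>0$, we prove that $\min\{\alpha,\frac{\delta}{\delta+\kappa\Delta}\}$ is the exact approximation threshold (§§ 4 and 5). At the default parameters of [4], the worst-case ratio rises from $0.361$ to the optimal $0.571$.

**(3)** For instances of depth at most $D$, the threshold is $\min\{\alpha,\frac{\delta+\kappa^D\Delta}{\delta+\kappa\Delta}\}$ when $\kappa^{D-1}\le\frac12$ and doubly seeded users adopt $a$ first. In the remaining bounded-depth cases we give upper and lower bounds, which need not meet (§ 5.3).

**(4)** For fixed $0<\kappa<1$ and rewards given as input, ratio $k^{-1+\eta}$ is NP-hard for every $\eta>0$ (§ 4.3). This rules out the constant approximation whose existence [4] leaves open.

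Related work is reviewed in § 2 and the model in § 3. We compare the guarantees numerically in § 6 and conclude in § 7.

## 2 BACKGROUND & RELATED WORK

**Influence maximization.** In the independent cascade model, spread is monotone and submodular, so greedy selection has ratio $\alpha-\epsilon$ [11]. Lu et al. [12] introduced partial competition in their Com-IC model, and Chen and Zhang [7] characterized when an item's own spread is submodular there. Parts (a) and (b) of our Lemma 2 are the RIC-FB counterparts of submodularity and monotonicity results in these two papers. Constant-factor inapproximability is known for welfare maximization in a different, utility-driven competitive model [3].

**Filter bubbles.** Balanced exposure [6, 10] and co-exposure [16] have been studied for campaigns that do not block each other. Later work considers inserting edges in place of choosing seeds [15]. The closest work is [4]. Besides (1), it gives NP-hardness of exact optimization, a sandwich bound that depends on the computed solution, and a heuristic. We know of no later improvement of (1).

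**Coverage problems.** Our reduction builds on Feige's partition systems [9] and on list-agreement arguments as in Moshkovitz [13]. We add a second family of sets, which a good solution must avoid. Our algorithm uses the standard linear program for maximum coverage [1]. Barman et al. [5] obtain tight rounding results when an element's value is concave and nondecreasing in the number of times it is covered. In our setting a further seed can destroy value, so we also count elements hit exactly once, as is done for unique coverage [8].

## 3 RIC-FB MODEL AND THE PROBLEM

### 3.1 The model

We use the possible world form of RIC-FB [4, § 3.5]. Let $G=(V,E,p)$ be a directed graph with $n\ge2$ nodes, let $S_a\neq\emptyset$ be the seeds of $a$, and let $0<\kappa\le1$. A *world* consists of the following independent choices:

- each edge $(u,v)$ is *live* with probability $p_{uv}$;
- each node is *open* with probability $\kappa$;
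- each node orders its in-neighbors uniformly at random.

Seeds hear of their items at step 0. A node adopts the first item it hears of, and it adopts the second on hearing of it if and only if it is open. One step after a node adopts an item, its out-neighbors along live edges hear of that item. A node first informed by several in-neighbors at once takes the first item of the earliest one in its order. We call a node *$a$-first* or *$b$-first* according to its first item.

For a node seeded with both items, [4] leaves the choice of the first item arbitrary. We allow any *tie rule* that fixes this choice for each node, either deterministically or by an independent coin of known bias. The outcomes are part of the world. The *$a$-first rule*, used in [4, Example 2], always chooses $a$.

### 3.2 Reward maximization

A node earns $0$, $\delta$ or $\delta+\Delta$ for adopting zero, one or two items, where $\Delta>\delta>0$. All parameters are rational.

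**Problem 1 (FBRewMax [4]).** *Given $G$, $S_a$ and a budget $k\ge1$, find a set $S$ of at most $k$ seeds for $b$ that maximizes the expected total reward $\rho(S)$.*

Let $\sigma(A)$ be the expected number of nodes reachable from $A$ along live edges. Let $\mu(S)=\sigma(S_a\cup S)-\sigma(S_a)$, and let $c(S)$ be the expected number of nodes that adopt both items. Exactly the nodes reachable from a seed adopt something. A node that adopts both items is open and reachable from $S_a$, and these two events are independent. Hence

$$\rho_0=\delta\sigma(S_a),\qquad g(S)=\delta\mu(S)+\Delta c(S),\qquad \Delta c(S)\le\lambda\rho_0 .\tag{3}$$

### 3.3 Depth

An instance has *depth at most $D$*, for $D\in\{1,2,\dots,\infty\}$, if with probability one every node reachable from $S_a$ is within $D$ live edges of $S_a$. Nothing is assumed about how far $b$ travels. The case $D=\infty$ is the unrestricted problem. We read $\kappa^\infty$ as $0$ if $\kappa<1$ and as $1$ if $\kappa=1$.

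Our upper and lower bounds are both expressed through

$$\Gamma_\beta(r)=\beta\min\{r,\lambda\}+\alpha(r-\lambda)^+ .$$

The bracket in (2) equals $\rho_0\Gamma_\gamma(g^*/\rho_0)$.

## 4 PROPERTIES OF RIC-FB

We first show that every increase in reward can be attributed to a single seed. We then prove the two hardness results.

### 4.1 Witnesses

Fix a world throughout this subsection.

**Lemma 1.** *For each node $z$ there is a set $C_z$, not depending on which nodes are open, such that $z$ is $b$-first under $S$ if and only if $S\cap C_z\ne\emptyset$. Consequently, $z$ is $a$-first if and only if it is reachable from $S_a$ and $S\cap C_z=\emptyset$.*

*Proof.* Order the live paths ending at $z$ by length. To compare two paths of equal length, read them backwards until they enter a common node from different in-neighbors, and use that node's order.

We claim that $z$ has the same first item as the seed that starts the least path from $S_a\cup S$ to $z$. This is clear if $z$ is a seed. If $z$ is at distance $d>0$ from the seeds, it is first informed at step $d$. It copies the first item of its earliest live in-neighbor $u$ at distance $d-1$. The least path to $z$ is the least path to $u$ followed by $(u,z)$, so the claim follows by induction.

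Rank the nodes that reach $z$ by their least paths. If none is in $S_a$, let $C_z$ contain all of them. Otherwise, let $s_0$ be the best-ranked node of $S_a$. Let $C_z$ contain the nodes ranked before $s_0$, together with $s_0$ itself if its tie goes to $b$. The claim gives the lemma. □

Let $H_v$ be the set of nodes $s$ such that $v$ adopts $b$ under $\{s\}$.

**Lemma 2.** *For every node $v$ and seed set $S$:*

*(a) $v$ adopts $b$ under $S$ if and only if $S\cap H_v\ne\emptyset$.*

*(b) If $v$ adopts $a$ under $S$, then it does so under every subset of $S$.*

*(c) If $v$ adopts $a$ under $S\cap H_v$, then it does so under $S$.*

*(d) Opening more nodes can only enlarge $H_v$.*

*Proof.* Call a live path from $z$ to $v$ a *certificate* for item $i$ if all its nodes after $z$ are open and $z$ is either $i$-first or an open seed of $i$. The path may have length zero. A certificate carries $i$ to $v$, which adopts it. Conversely, if $v$ adopts $i$, we obtain a certificate by tracing the adoption backwards until we meet an $i$-first node or a seed of $i$.

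By Lemma 1, a certificate for $b$ is valid under $S$ exactly when it is valid under some singleton in $S$. It remains valid when more nodes are opened. This proves (a) and (d). A certificate for $a$ remains valid when $S$ shrinks, which proves (b).

For (c), take a certificate for $a$ under $S\cap H_v$, starting at $z$. If $z$ is an open seed of $a$, the certificate is valid under $S$. Otherwise $z$ is $a$-first, so $S\cap H_v\cap C_z=\emptyset$. For each $s\in C_z$, the same path is a certificate for $b$ under $\{s\}$, so $C_z\subseteq H_v$. Hence $S\cap C_z=\emptyset$, and $z$ is still $a$-first under $S$. □

Compared with $S=\emptyset$, the reward of $v$ either stays the same or rises by a fixed amount. That amount is $\Delta$ if $v$ is reachable from $S_a$, and $\delta$ otherwise. Call $s$ a *witness* for $v$ if $\{s\}$ raises the reward of $v$. Let $W_v\subseteq H_v$ be the set of witnesses.

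**Lemma 3.** *If $S$ raises the reward of $v$, then $S\cap W_v\ne\emptyset$. Conversely, if $S\cap H_v$ consists of a single witness, then $S$ raises the reward of $v$.*

*Proof.* If $v$ is not reachable from $S_a$, then $W_v=H_v$ and Lemma 2(a) applies. Otherwise, the reward rises exactly when $v$ adopts both items. The first statement then follows from (a) and (b), and the second from (a) and (c). □

Summing the first statement over nodes and taking expectations gives

$$g(S)\le\sum_{s\in S}g(\{s\}).\tag{4}$$

### 4.2 Hardness for fixed rewards

A *Label Cover* instance is a simple biregular bipartite graph on $I\cup J$, with a map $\pi_{ij}:\Sigma\to\Sigma'$ on each edge. Labels $y_i\in\Sigma$ and $z_j\in\Sigma'$ satisfy the edge $ij$ if $\pi_{ij}(y_i)=z_j$. We use the following consequence of the PCP and parallel repetition theorems [2, 14], in the regular form of [9].

*For every $\zeta>0$ there are finite alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\zeta$ fraction can.*

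We say that $S$ *hits* a set if it intersects it.

**Lemma 4.** *Fix an integer $q\ge2$. Given a set $U$, an integer $k$ and a list of pairs $(T_\tau,B_\tau)$ of subsets of $U$, it is NP-hard to distinguish the following cases, where $\tau$ is uniformly random.*

*YES: Some $S\subseteq U$ of size $k$ hits every $T_\tau$ and has $\Pr[S\text{ hits }B_\tau]\le1/q$.*

*NO: Every $S\subseteq U$ of size at most $k$ has*

$$\Pr[S\text{ hits }T_\tau]\le\alpha+\frac3q\qquad\text{and}\qquad \mathbb E\left[\frac{\mathbf 1[S\text{ hits }T_\tau]}{1+|S\cap B_\tau|}\right]\le\frac3q .$$

*This holds with the sizes of $T_\tau$ and $B_\tau$ bounded in terms of $q$.*

*Proof.* Put $t=q^2$, $\Lambda=qt$ and $\zeta=1/(qt^2\Lambda^2)$. Given a Label Cover instance, let $U=I\times\Sigma$ and $k=|I|$. An index $\tau$ consists of a vertex $j\in J$, neighbors $i_1,\dots,i_t$ of $j$ with repetition allowed, and functions $f:\Sigma'\to[t]$ and $h:\Sigma'\to[q]$. Define

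$$T_\tau=\{(i_s,y): s\in[t],\ f(\pi_{i_sj}(y))=s\},$$
$$B_\tau=\{(i_s,y): s\in[t],\ h(\pi_{i_sj}(y))=1\}.$$

There are polynomially many indices, and each set has at most $t|\Sigma|$ elements.

*Completeness.* Given a labeling that satisfies all edges, take $S=\{(i,y_i):i\in I\}$. For $s=f(z_j)$, the element $(i_s,y_{i_s})$ lies in $T_\tau$. Moreover, $S$ hits $B_\tau$ only if $h(z_j)=1$.

*Soundness.* Let $|S|\le k$ and $S_i=\{y:(i,y)\in S\}$. For a random tuple $(j,i_1,\dots,i_t)$, put $Z_s=\pi_{i_sj}(S_{i_s})$ and $R=\sum_s|Z_s|$. Each $i_s$ is uniform on $I$. Hence $\mathbb E R\le t$, and some $|S_{i_s}|$ exceeds $\Lambda$ with probability at most $t/\Lambda=1/q$.

Fix $s\ne s'$. Let $\nu$ be the probability that $|S_{i_s}|,|S_{i_{s'}}|\le\Lambda$ and $Z_s\cap Z_{s'}\ne\emptyset$. Label each $i$ by a random member of $S_i$. Label each $j$ by choosing a random neighbor $i'$ and projecting a fresh random member of $S_{i'}$. Use arbitrary labels when these sets are empty. This labeling satisfies at least a $\nu/\Lambda^2$ fraction of the edges in expectation, so $\nu\le\Lambda^2\zeta$. Therefore $Z_1,\dots,Z_t$ are pairwise disjoint except with probability at most $1/q+t^2\Lambda^2\zeta=2/q$.

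Condition on a tuple for which they are disjoint. Over the choice of $f$, the set $S$ hits $T_\tau$ with probability $1-(1-1/t)^R$. By Jensen's inequality, the unconditional probability is at most

$$\frac2q+1-\Big(1-\frac1t\Big)^t\le\frac2q+\alpha+\frac1t\le\alpha+\frac3q .$$

For the same tuple, $|S\cap B_\tau|$ is at least the number $Y$ of labels $z\in\bigcup_sZ_s$ with $h(z)=1$, because each element of $S$ projects to at most one label at $j$. The variable $Y$ is binomial with parameters $R$ and $1/q$, and it is independent of $f$. We have

$$\mathbb E\frac1{1+Y}=\frac{q\,\big(1-(1-1/q)^{R+1}\big)}{R+1}\le\frac q{R+1}.$$

So, given the tuple, the expectation in the NO case is at most $\frac Rt\cdot\frac q{R+1}\le\frac1q$. The tuples that are not disjoint add at most $2/q$. □

Thus, in the NO case, a solution that hits $T_\tau$ typically has many elements in $B_\tau$. We turn those elements into the blocking seeds of Example 1.

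**Theorem 1.** *Fix $\kappa\in(0,1]$, $\Delta>\delta>0$, $D\in\{1,2,\dots,\infty\}$ and $r,\eta>0$, and let $\beta=\min\{\kappa^{D-1},\alpha\}$. Under every tie rule, it is NP-hard to distinguish instances of depth at most $D$ with*

$$g^*\ge r\rho_0\qquad\text{from those with}\qquad g^*\le(\Gamma_\beta(r)+\eta)\rho_0 .$$

*This holds even if $G$ is acyclic and all edge probabilities are 1.*

*Proof.* The function $\Gamma_\beta(r)$ is continuous in $\beta$ and $r$. It therefore suffices to treat finite $D$ and rational $r$, and to prove the two bounds with errors $O(1/q)\rho_0$. We then apply this with a slightly larger $r$ and a large $q$. Hidden constants depend only on $r$ and $\lambda$.

*Construction.* Let $r_1=\min\{r,\lambda\}$ and $r_2=r-r_1$. Choose an integer $M\ge qD$ such that $M_1=Mr_1/\lambda$ and $M_2=Mr_2$ are integers. Take an instance from Lemma 4 and keep its budget $k$. Each element of $U$ becomes a node with no incoming edges. For each $\tau$, create $qk$ copies of the following gadget:

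- a path $u_0\to u_1\to\dots\to u_{D-1}$, with $u_0\in S_a$;
- $M_1$ *contested sinks*, each with incoming edges from $u_{D-1}$ and from all of $T_\tau$;
- $M_2$ *free sinks*, each with incoming edges from all of $T_\tau$;
- $M-M_1$ isolated nodes, all in $S_a$;
- if $\kappa^{D-1}<\alpha$, which forces $D\ge2$, edges from all of $B_\tau$ to $u_1$.

All edges have probability 1, and the depth is at most $D$. If $K\ge qk$ is the number of gadgets, then

$$\rho_0=K\delta(M+D)=(1+O(1/q))\,K\delta M .$$

*The gain of a seed set.* Let $S$ be any set of at most $k$ nodes. The nodes of $U$ gain at most $k\delta$, and the path nodes gain at most $KD\kappa\Delta$. At most $k$ gadgets contain a node of $S$, and their remaining nodes gain at most $k(M\kappa\Delta+M_2\delta)$. Together these terms are $O(1/q)K\delta M$.

Consider any other gadget, with index $\tau$. Let $p_\tau$ be the probability that one of its contested sinks hears of both items. This event is independent of whether that sink is open. The sinks of the gadget therefore gain

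$$\delta M\big(r_1p_\tau+r_2\mathbf 1[S\text{ hits }T_\tau]\big).\tag{5}$$

*YES case.* Use the set $S\subseteq U$ from Lemma 4. It hits every $T_\tau$, and $p_\tau=1$ whenever it misses $B_\tau$. Hence $g(S)\ge(1-1/q)\,rK\delta M$.

*NO case.* If $\kappa^{D-1}\ge\alpha$, then $b$ can enter the gadget only through $T_\tau$, so $p_\tau\le\mathbf 1[S\text{ hits }T_\tau]$.

Now suppose that $\kappa^{D-1}<\alpha$ and that a contested sink hears of both items. If $S$ misses $T_\tau$, both items have traveled along $u_1,\dots,u_{D-1}$, so all these nodes are open. If $u_1$ is $b$-first, all these nodes are $b$-first and have passed on $a$, so again all are open. The only other possibility is that $S$ hits $T_\tau$ and $u_1$ is $a$-first. At step 1, the node $u_1$ hears of $a$ from $u_0$ and of $b$ from $|S\cap B_\tau|$ in-neighbors. Since its order is uniform,

$$p_\tau\le\kappa^{D-1}+\frac{\mathbf 1[S\text{ hits }T_\tau]}{1+|S\cap B_\tau|}.$$

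In both cases, Lemma 4 applied to $S\cap U$ shows that the bound on $p_\tau$ has average at most $\beta+3/q$. Summing (5) gives

$$g(S)\le\big(\beta r_1+\alpha r_2+O(1/q)\big)K\delta M\le\big(\Gamma_\beta(r)+O(1/q)\big)\rho_0 .\qquad\square$$

### 4.3 Hardness for unbounded rewards

**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\eta\in(0,1)$. If $\delta$ and $\Delta$ are part of the input, then under every tie rule it is NP-hard to approximate FBRewMax with ratio $k^{-1+\eta}$.*

*Proof.* Zuckerman [17] proved that, for every $\eta'>0$, approximating the maximum independent set of a $k$-vertex graph with ratio $k^{-1+\eta'}$ is NP-hard. Given such a graph, let $U$ be its vertex set and use budget $k$. Put

$$L=\lceil\ln k/\ln(1/\kappa)\rceil,\qquad M=k(L+2),\qquad \delta=\kappa\Delta/k,\qquad Q=kM\kappa\Delta .$$

For each vertex $i$, create $k$ gadgets. Each has a path $u_0\to\dots\to u_{L+1}$ with $u_0\in S_a$, and $M$ sinks with incoming edges from $u_{L+1}$ and from $i$. Every neighbor of $i$ has an edge to $u_2$. All probabilities are 1. Seeding an independent set $S$ gives $\rho(S)\ge Q|S|$.

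Conversely, let $|S|\le k$. Let $I(S)$ be the set of vertices in $S\cap U$ that have no neighbor in $S\cap U$. This set is independent. We have $\rho_0\le2Q$, and each of the following four groups gains at most $Q$:

- the nodes of $U$;
- the path nodes;
- the sinks of gadgets that contain a node of $S$;
- the sinks of the other gadgets whose vertex has a neighbor in $S$.

For the last group, $u_2,\dots,u_{L+1}$ are $b$-first, so $a$ passes with probability $\kappa^L\le1/k$. The remaining sinks gain at most $Q|I(S)|$. Thus $\rho(S)\le Q(|I(S)|+6)$.

Given a seed set with ratio $k^{-1+\eta}$, the larger of $I(S)$ and a single vertex is therefore an independent set with ratio $k^{-1+\eta}/7$. For large $k$ this exceeds $k^{-1+\eta/2}$. □

## 5 ALGORITHMS

For $\gamma=0$, a short new analysis of SpreadGRD already gives the improved bound. Obtaining the first term of (2) requires an algorithm that secures co-adoptions.

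### 5.1 SpreadGRD revisited

With high probability, SpreadGRD returns a set $S$ with $\mu(S)\ge(\alpha-\epsilon)\max_{|S'|\le k}\mu(S')$, where $0<\epsilon<\alpha$ [4, § 5.1].

**Proposition 1.** *Every such set satisfies $g(S)\ge(\alpha-\epsilon)(g^*-\lambda\rho_0)^+$.*

*Proof.* Let $S^*$ be optimal. By (3), $g(S)\ge\delta\mu(S)\ge(\alpha-\epsilon)\delta\mu(S^*)$ and $\delta\mu(S^*)\ge(g^*-\lambda\rho_0)^+$. □

Lemma 3 of [4] calls (1) tight. Its example takes $g^*=\lambda\rho_0$, where both bounds vanish. Proposition 1 shows that (1) is not tight whenever $g^*>\lambda\rho_0$.

### 5.2 WitnessLP Algorithm

Define

$$\gamma(\theta)=\min\Big\{\theta,\ \theta+\frac{1-2\theta}{e}\Big\},\qquad0\le\theta\le1 .$$

This function is nondecreasing, equals $\theta$ on $[0,\frac12]$, and has $\gamma(1)=\alpha$. For depth at most $D$, set

$$\theta=\kappa^{D-1}\ \text{ under the $a$-first rule},\qquad\theta=\kappa^D\ \text{ under any other tie rule}.\tag{6}$$

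**Node weights.** Fix a world. If $v$ is reachable from $S_a$, choose a shortest live path from $S_a$ to $v$ by a rule that depends only on the live edges. The *guard set* $X_v$ consists of the nodes of this path other than $v$. Under the $a$-first rule we also leave out the first node. Then $\kappa^{|X_v|}\ge\theta$.

If $v$ and all of $X_v$ are open, the path is a certificate for $a$ under every $S$. In that event, no choice of seeds can keep $v$ from adopting $a$. Define

$$\omega_v=\begin{cases}\gamma(\kappa^{|X_v|})\,\Delta&\text{if $v$ is reachable from $S_a$,}\\ \alpha\,\delta&\text{otherwise.}\end{cases}$$

**The relaxation.** Write $x(A)=\sum_{s\in A}x_s$. For $x\in[0,1]^V$, let

$$\Phi(x)=\mathbb E\sum_{v\in V}\omega_v\min\{1,x(W_v)\},$$

where the expectation is over the world. Call $x$ *feasible* if $x(V)\le k$, and let $\Phi^*$ be the maximum of $\Phi$ over feasible vectors.

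**Lemma 5.** $\Phi^*\ge\rho_0\,\Gamma_{\gamma(\theta)}(g^*/\rho_0)$.

*Proof.* Take the indicator vector of an optimal set $S^*$. By Lemma 3, $S^*$ hits $W_v$ whenever it raises the reward of $v$. Hence

$$\Phi^*\ge\alpha\delta\mu(S^*)+\gamma(\theta)\Delta c(S^*)=\alpha g^*-(\alpha-\gamma(\theta))\Delta c(S^*).$$

By (3), $\Delta c(S^*)\le\min\{g^*,\lambda\rho_0\}$, which gives the claim. □

**Rounding.** Given a feasible $x$, make $k$ independent draws. Each draw selects node $s$ with probability $x_s/k$, and selects nothing with the remaining probability. Let $S_x$ be the set of selected nodes.

Hitting $W_v$ does not by itself raise the reward of $v$, because other selected seeds may block $a$. The analysis combines two cases in which blocking is impossible: the guard set is open, or a witness is the only relevant seed. The following inequality balances them. We use the convention $0^0=1$.

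**Lemma 6.** *Let $\vartheta\in[0,1]$, $y\in[0,k]$, $\bar y=\min\{1,y\}$ and $u\in[0,\bar y]$. Then*

$$\vartheta\Big(1-\big(1-\tfrac yk\big)^k\Big)+(1-\vartheta)\,u\,\big(1-\tfrac yk\big)^{k-1}\ \ge\ \gamma(\vartheta)\big(\vartheta\bar y+(1-\vartheta)u\big).$$

*Proof.* Both sides are affine in $u$, so we check the two endpoints. For $u=0$, use $\gamma(\vartheta)\le\alpha$ and

$$1-(1-y/k)^k\ge1-e^{-y}\ge\alpha\bar y.\tag{7}$$

For $u=\bar y$, the right side is $\gamma(\vartheta)\bar y$. If $y\ge1$, put $w=(1-y/k)^k\in[0,1/e]$. The left side is then at least

$$\vartheta(1-w)+(1-\vartheta)w=\vartheta+(1-2\vartheta)w\ge\gamma(\vartheta).$$

If $0<y\le1$, the left side divided by $y$ is

$$\vartheta\,\frac{1-(1-y/k)^k}{y}+(1-\vartheta)(1-y/k)^{k-1}.$$

Both terms are nonincreasing in $y$, the first because its numerator is concave and vanishes at 0. So the claim follows from the case $y=1$. □

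**Lemma 7.** *Every feasible $x$ satisfies $\mathbb E\,g(S_x)\ge\Phi(x)$.*

*Proof.* We compare the contributions of a fixed node $v$ to the two sides. Condition on the live edges, the orders and the tie outcomes. If $v$ is not reachable from $S_a$, it gains $\delta$ exactly when $S_x$ hits $W_v$, and (7) suffices.

Otherwise, condition also on the status, open or not, of every node outside $X_v$. If $v$ is not open, both contributions are zero, so assume it is open. It remains to choose the status of the nodes in $X_v$. Call the outcome in which they are all open *guarded*. It has probability $\vartheta=\kappa^{|X_v|}$. Let $H$ be the set $H_v$ in that outcome, and put $y=x(H)$ and $\bar y=\min\{1,y\}$.

In the guarded outcome, $v$ adopts $a$ under every seed set. Hence $W_v=H$. By Lemma 2(a), $v$ adopts both items with probability $1-(1-y/k)^k$.

In every other outcome, Lemma 2(d) gives $W_v\subseteq H_v\subseteq H$. With probability $x(W_v)(1-y/k)^{k-1}$, one draw falls in $W_v$ and all other draws miss $H$. Then $S_x\cap H_v$ is a single witness, and $v$ adopts both items by Lemma 3.

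Let $u$ be the conditional mean of $\min\{1,x(W_v)\}$ over the unguarded outcomes, with $u=0$ if $\vartheta=1$. Since $W_v\subseteq H$, we have $u\le\bar y$. The expected gain at $v$ is at least $\Delta$ times the left side of Lemma 6. The contribution of $v$ to $\Phi(x)$ is exactly $\Delta$ times the right side. □

**Seed selection.** The algorithm maximizes a sampled version of $\Phi$. This is a linear program: each term $\min\{1,x(W_v)\}$ becomes a variable bounded above by $1$ and by $x(W_v)$.

> **Algorithm 1:** WitnessLP$(G,S_a,k,\epsilon,\ell)$
>
> 1. Set $\xi=\epsilon\kappa\Delta/10$ and sample $N$ independent worlds, with $N$ as in the proof below.
> 2. In each world, compute every $\omega_v$, and compute every $W_v$ by running the cascade for each single seed. Let $\hat\Phi$ and $\hat g$ be the sample averages that estimate $\Phi$ and $g$.
> 3. Find a feasible $x$ that maximizes $\hat\Phi$.
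> 4. Draw $\lceil(n\Delta/\xi)\ln(2n^\ell)\rceil$ independent copies of $S_x$.
> 5. Among these sets and all singletons, return one with the largest $\hat g$.

**Theorem 3.** *Let $\kappa\in(0,1]$, $\epsilon\in(0,1)$ and $\ell\ge1$. Consider an instance of depth at most $D\in\{1,2,\dots,\infty\}$, and let $\theta$ be given by (6). WitnessLP runs in time polynomial in the input size, $1/\kappa$, $1/\epsilon$ and $\ell$. With probability at least $1-n^{-\ell}$, it returns a set $S$ of at most $k$ nodes with*

$$g(S)\ge(1-\epsilon)\max\Big\{\gamma(\theta)\min\{g^*,\lambda\rho_0\}+\alpha(g^*-\lambda\rho_0)^+,\ \ \frac{g^*}{k}\Big\}.$$

*Proof.* In each world, both the gain and the sum defining $\Phi$ lie in $[0,n\Delta]$. The latter changes by at most $n^2\Delta\|x-x'\|_\infty$ when $x$ is replaced by $x'$. Take a grid in $[0,1]^V$ of mesh $1/\lceil4n^2\Delta/\xi\rceil$. Apply Hoeffding's inequality with accuracy $\xi/2$ to $\hat\Phi$ at every grid point and to $\hat g$ at all $2^n$ sets. By a union bound, a sample of size

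$$N=O\Big(\frac{n^2}{\epsilon^2\kappa^2}\Big(n\log\frac n{\epsilon\kappa}+\ell\log n\Big)\Big)$$

ensures $|\hat\Phi-\Phi|\le\xi$ and $|\hat g-g|\le\xi$ everywhere, with probability at least $1-n^{-\ell}/2$. This also gives the running time. On this event, $\Phi(x)\ge\Phi^*-2\xi$.

Since $0\le g\le n\Delta$, Lemma 7 implies that one copy of $S_x$ has gain at least $\Phi(x)-\xi$ with probability at least $\xi/(n\Delta)$. Some copy in step 4 therefore does so, except with probability at most $n^{-\ell}/2$. Step 5 loses at most $2\xi$. Consequently,

$$g(S)\ge\max\Big\{\Phi^*-5\xi,\ \max_s g(\{s\})-2\xi\Big\}.$$

Any $s\in S_a$ has an empty guard set and is its own witness whenever it is open. Hence $\Phi^*\ge\alpha\kappa\Delta$ and $\max_sg(\{s\})\ge\kappa\Delta$. Since $5\xi=\epsilon\kappa\Delta/2$ and $\alpha>1/2$, each loss is less than an $\epsilon$ fraction. The remaining slack allows the weights to be rounded to rationals of polynomial length. Lemma 5 and (4) complete the proof. □

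The algorithm does not use $D$, and its guarantee tolerates rare long cascades. Suppose the expected number of nodes at finite live distance greater than $D$ from $S_a$ is at most $\zeta\sigma(S_a)$. These nodes contribute at most $\kappa\zeta\sigma(S_a)$ to $c(S^*)$. Discarding them in Lemma 5 lowers the bound by at most $\zeta\lambda\rho_0$.

### 5.3 The approximation threshold

**Theorem 4.** *Fix $\kappa\in(0,1]$, $\Delta>\delta>0$ and $D\in\{1,2,\dots,\infty\}$, and let*

$$A_D=\min\Big\{1-\frac1e,\ \frac{\delta+\kappa^D\Delta}{\delta+\kappa\Delta}\Big\}.$$

*The following hold on instances of depth at most $D$.*

*(i) Under every tie rule and for every $\eta>0$, approximating FBRewMax with ratio $A_D+\eta$ is NP-hard.*

*(ii) With probability at least $1-n^{-\ell}$, WitnessLP achieves ratio*

$$(1-\epsilon)\min\Big\{1-\frac1e,\ \frac{\delta+\gamma(\theta)\kappa\Delta}{\delta+\kappa\Delta}\Big\}.$$

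*(iii) The ratio in (ii) equals $(1-\epsilon)A_D$ for $D=\infty$ under every tie rule. It also does so for finite $D$ under the $a$-first rule, if $\kappa^{D-1}\le\frac12$ or $\kappa^{D-1}=1$.*

*Proof.* For $\beta\in[0,\alpha]$, the function $(1+\Gamma_\beta(r))/(1+r)$ is monotone on each of $[0,\lambda]$ and $[\lambda,\infty)$. Evaluating it at $0$, at $\lambda$ and as $r\to\infty$ gives

$$\inf_{r\ge0}\frac{1+\Gamma_\beta(r)}{1+r}=\min\Big\{\alpha,\ \frac{1+\beta\lambda}{1+\lambda}\Big\}.\tag{8}$$

With $\beta=\gamma(\theta)$ and $r=g^*/\rho_0$, Theorem 3 gives (ii).

With $\beta=\min\{\kappa^{D-1},\alpha\}$, the right side of (8) is $A_D$. Choose $r>0$ that nearly attains the infimum. In the instances of Theorem 1, each node has a bounded number of ancestors, so $\rho(S)$ can be computed exactly in polynomial time. An algorithm with ratio $A_D+\eta$ would therefore distinguish the two cases of that theorem, applied with a sufficiently small error. This proves (i).

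In each case listed in (iii), $\gamma(\theta)=\min\{\kappa^{D-1},\alpha\}$, so the two choices of $\beta$ coincide. □

By (i), no randomized polynomial-time algorithm beats $A_D$ by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the cases of (iii), the entire bound (2) is optimal in the same sense. For every fixed $r>0$, WitnessLP gains at least $(1-\epsilon)\Gamma_\beta(r)\rho_0$ on instances with $g^*\ge r\rho_0$, and Theorem 1 shows that guaranteeing any larger constant multiple of $\rho_0$ is NP-hard.

## 6 COMPARISON OF THE GUARANTEES

Table 1 evaluates the proved worst-case ratios for parameters within the ranges used in [4]. The second row is the default setting of that paper. The entries are values of the formulas, with $\epsilon$ omitted. We report no experiments.

| $\kappa$ | $\Delta/\delta$ | Theorem 4 of [4] | Ours, any depth | Ours, $D=4$ | Ours, $D=2$ |
|---|---|---|---|---|---|
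| 0.2 | 1.5 | 0.486 | 0.632 | 0.632 | 0.632 |
| 0.5 | 1.5 | 0.361 | 0.571 | 0.625 | 0.632 |
| 0.2 | 15 | 0.158 | 0.250 | 0.256 | 0.400 |
| 0.5 | 15 | 0.074 | 0.118 | 0.228 | 0.559 |

Table 1. Worst-case ratios. The last two columns assume the $a$-first rule. Every entry in the last three columns is optimal by Theorem 4.

## 7 SUMMARY AND FUTURE WORK

For fixed rewards, the approximation threshold of FBRewMax is $\min\{1-\frac1e,\frac{\delta}{\delta+\kappa\Delta}\}$ when $0<\kappa<1$, and $1-\frac1e$ when $\kappa=1$. For cascades of bounded depth, rounding a linear program over witness sets attains the threshold under the $a$-first rule whenever $\kappa^{D-1}\le\frac12$.

Two bounded-depth questions remain open. Under the $a$-first rule with $\frac12<\kappa^{D-1}<1$, we place the best coefficient in (2) only between $\gamma(\kappa^{D-1})$ and $\min\{\kappa^{D-1},\alpha\}$. Under other tie rules, our guarantee loses one step of depth. WitnessLP also uses a large polynomial number of samples, and it would be useful to obtain its guarantee in near-linear time.
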